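# Counting and order statistics of repulsive Fermi gases: large deviation bounds in every dimension and the logarithmic singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the tails of the particle number in the ground state of a continuum Fermi gas in any dimension $d$. The pair potential is nonnegative, $C^2$, of finite range and positive at the origin, and its strength is arbitrary. In the homogeneous gas, a surplus or deficit of $m$ particles in a smooth region of size $R$ has probability $\exp[-\Theta(m^2/(R^{d-1}\ln(R^d/m)))]$ for $R^{d-1/6}\le m\le R^d/C$. This holds uniformly in the volume, for almost every chemical potential $\mu>0$. The lower bound holds for every $\mu>0$ and, up to a power of $R$, for all smaller $m$. The weak logarithmic singularity known from Gaussian random matrices therefore survives both interactions and higher dimensions. In a trap, the $k$th leftmost of $N$ fermions, with $k/N\to c\in(0,1)$, is shown to have tails $\exp[-\Theta(N^{1+1/d})]$. The lower bounds come from a Carleman-type inequality that is uniform in $N$ and uses no information on the sign of the wavefunction. Existence of a limiting rate function is not proved.

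---

***Introduction –*** Experiments on cold Fermi gases can count the atoms in a prescribed region. At zero temperature the fluctuations of this number are purely quantum, and their tails are understood mainly for free particles.

The best known example is a one-dimensional ideal gas in a harmonic trap, whose positions are distributed as the eigenvalues of the Gaussian Unitary Ensemble (GUE). Pérez Castillo [1], extending the solution of the index problem [2], computed the rate function that governs both the number of particles to the left of a barrier and the position of the $k$th particle. (The underlying large deviation principle is due to Ben Arous and Guionnet [3].) This function is not analytic at its minimum. Moving a small fraction $\delta$ of the $N$ particles across the barrier has probability

$$\exp\Big[-(\pi^2+o(1))\,N^2\,\frac{\delta^2}{\ln(1/|\delta|)}\Big].\tag{1}$$

In [1] the logarithm is traced to a phase transition of the associated Coulomb gas. One would like to know whether (1) is a peculiarity of that exact mapping or a property of real Fermi gases, which interact and live in two or three dimensions.

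For free fermions in higher dimensions, the variance of order $R^{d-1}\ln R$ is given by Widom's formula [4–6], and the probability of an empty ball has been computed [7]. For interacting fluids there are predictions based on the structure factor [8] and on hydrodynamic instantons [9]. Rigorous large deviation results cover, among others, rarefied gases at positive temperature [10] and mean-field bosons [11]. Closest in spirit are the bounds $e^{-\Theta(R^{d+1})}$ of Crawford, Ng and Starr [12] for emptiness formation in the XXZ model, which use reflection positivity and a graphical representation. Such tools are not available for a repulsive Fermi gas in $d\ge2$. The main difficulty is the lower bound, since cancellations in an antisymmetric wavefunction could make a fluctuation much rarer than its energy suggests.

In this paper we show that they do not. At arbitrary coupling and in every dimension we prove i.) a lower bound of the form (1) for deviations of all sizes, ii.) an upper bound of the same order for macroscopic and nearly macroscopic deviations, whenever the compressibility is finite, and iii.) that the order statistics in a trap have speed $N^{1+1/d}$. Nothing is assumed about whether the gas is a Fermi liquid, a superfluid or a crystal.

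The method starts from three classical ideas: Agmon's weighted energy identity [13], the commutator argument behind Carleman estimates and exponential lower bounds on eigenfunctions [14], and the third-moment sum rule for the structure factor [15]. We prove a version of the sum-rule bound that remains valid in exponentially tilted states, uniformly in $N$. We then iterate it over length scales to produce the logarithm.

***Setting and summary of results –*** We consider fermions with a fixed finite number of spin states, and the Fock space Hamiltonian

$$H=\sum_i\Big(-\tfrac12\Delta_i+V(x_i/R)-\mu\Big)+\sum_{i<j}W(x_i-x_j).\tag{2}$$

Throughout, $W\in C^2(\mathbb R^d)$ is even and nonnegative, it vanishes for $|x|\ge r_W$, and either $W(0)>0$ or $W\equiv0$. Let $E$ be the lowest eigenvalue of $H$. Let $\Psi$ be any normalized ground state with a definite particle number $N$. We write $\mathcal P$ and $\mathbb E$ for probability and expectation under $|\Psi|^2$, summed over spins. We put $n(f)=\sum_if(x_i)$, and $n(D)=n(1_D)$ for a set $D$.

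Let $E_b(\mu)$ be the ground energy for $V=0$ in a Dirichlet cube of side $b$. By the usual subadditivity argument [16], the pressure

$$p(\mu)=-\lim_{b\to\infty}b^{-d}E_b(\mu)$$

exists. It is finite and convex, vanishes for $\mu\le0$, and is positive for $\mu>0$. Being convex, it has at almost every $\mu$ an expansion

$$p(\mu+v)=p(\mu)+\rho v+\tfrac12\kappa v^2+o(v^2).\tag{3}$$

Here $\rho$ is the density and $\kappa<\infty$ the compressibility.

In the *homogeneous gas*, $V=0$, $\mu>0$, and space is a torus of side $L$. We choose $\Psi$ with a definite total momentum, so that $\mathcal P$ is translation invariant. Fix a nonempty bounded open set $\Omega\subset\mathbb R^d$ with smooth boundary, and define

$$N_R=n(R\Omega),\qquad X=N_R-\mathbb EN_R,\qquad I_R(m)=\frac{m^2}{R^{d-1}\ln(2+R^d/m)}.$$

Constants may depend on the fixed data, but never on $R$, $L$, $m$ or the choice of $\Psi$.

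**Theorem 1.** *Consider the homogeneous gas at any $\mu>0$, and fix $M,\epsilon>0$. There is $C$ such that, for $R\ge C$ and $L\ge CR$,*

$$\mathcal P[\pm X\ge m]\ \ge\ R^{-C}e^{-CI_R(m)}.\tag{4}$$

*For the plus sign this holds for $1\le m\le MR^d$. For the minus sign it holds for $1\le m\le\mathbb EN_R-\epsilon R^d$.*

**Theorem 2.** *Consider the homogeneous gas at a value $\mu>0$ where (3) holds, and fix $B>\sqrt{\rho\kappa}\,|\partial\Omega|$. There is $C$ such that, for $R\ge C$, $L\ge CR$ and $R^{d-1/6}\le m\le R^d/C$,*

$$\mathcal P[\pm X\ge m]\ \le\ e^{-(\pi/B)I_R(m)}.\tag{5}$$

*Moreover, $\mathbb EN_R=\rho|\Omega|R^d+O(R^{d-1/5}\ln R)$.*

In the *trapped gas*, space is $\mathbb R^d$. We assume that $V\in C^2$ is nonnegative, tends to infinity and has level sets of measure zero, and that $\mu>\min V$. Let $\lambda_{(1)}\le\dots\le\lambda_{(N)}$ be the first coordinates of the particles divided by $R$, and let $N_x=\#\{k:\lambda_{(k)}\le x\}$. Put

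$$\rho_V(y)=p'(\mu-V(y)),\qquad c^\star(x)=\int_{y_1<x}\rho_V\Big/\int\rho_V .$$

**Theorem 3.** *In the trapped gas, $N/R^d\to\int\rho_V$ as $R\to\infty$.*

*(a) Suppose $k/N\to c$ with $c^\star(x)<c<1$. There is $C$ such that, for large $R$,*

$$e^{-CN^{1+1/d}}\le\mathcal P[\lambda_{(k)}\le x]\le e^{-N^{1+1/d}/C}.$$

*The same bounds hold for $\mathcal P[\lambda_{(k)}\ge x]$ when $0<c<c^\star(x)$.*

*(b) Let $U$ be an open interval containing the first coordinate of a point where $V<\mu$. There is $C$ such that, for every small $\delta>0$ and all $R\ge R_0(\delta)$,*

$$\sup_{x\in U}\mathcal P\big[N_x\ge(c^\star(x)+\delta)N\big]\ge\exp\Big[-CN^{1+1/d}\frac{\delta^2}{\ln(1/\delta)}\Big].$$

***Asymptotics –*** Consider the homogeneous gas, assume (3), and let $R\to\infty$ with $L/R\to\infty$. For $\delta>0$, let $\underline J(\delta)$ and $\overline J(\delta)$ be the lower and upper limits of $-R^{-d-1}\ln\mathcal P[X\ge\delta R^d]$. For $\delta<0$ use the event $X\le\delta R^d$. Theorems 1 and 2, with the monotonicity of the tails, give

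$$0<\underline J(\delta)\le\overline J(\delta)<\infty\qquad\text{for all }\delta>-\rho|\Omega|,\ \delta\ne0 .$$

The speed is therefore exactly $R^{d+1}$. As $\delta\to0$ they give

$$\Big(\frac{\pi}{\sqrt{\rho\kappa}\,|\partial\Omega|}-o(1)\Big)\frac{\delta^2}{\ln(1/|\delta|)}\ \le\ \underline J(\delta)\ \le\ \overline J(\delta)\ \le\ C\,\frac{\delta^2}{\ln(1/|\delta|)}.\tag{6}$$

Here $\kappa>0$, since otherwise (5) would contradict (4). In particular, no limit point of the rate functions is analytic at its minimum.

For spinless free fermions on the line, $\rho\kappa=\pi^{-2}$. The constant on the left of (6) is then $\pi^2$ divided by the number of endpoints, which agrees with (1). We do not claim that this constant is optimal in general.

The proof also gives $\operatorname{Var}N_R\ge cR^{d-1}\ln R$ for every $\mu>0$, as sum rules lead one to expect [8,15].

***Derivation –*** We treat both geometries together and write $\mu(x)=\mu-V(x/R)$. All test functions, except the function $h$ introduced below, are supported in a ball of radius $CR$. A *state* is a normalized antisymmetric $N$-particle function $\psi$ of finite energy. Its expectations are written $\langle\cdot\rangle$, and its excess energy is

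$$\mathcal E=\langle H\rangle-E\ge0.$$

We write $D^+$ for the unit neighborhood of a set $D$, and $S=R^{d-1}$.

***Local energy bounds –*** We use localization in Fock space [17]. Let $\chi_a$ be finitely many real Lipschitz functions with $\sum_a\chi_a^2=1$. There are mixed states $\psi[\chi_a]$ on Fock space, commuting with the particle number, whose $j$-particle density matrices are $\chi_a^{\otimes j}\gamma^{(j)}_\psi\chi_a^{\otimes j}$. The IMS formula and $W\ge0$ give

$$\langle H\rangle\ge\sum_a\langle H\rangle_{\psi[\chi_a]}-\tfrac12\Big\langle n\Big(\sum_a|\nabla\chi_a|^2\Big)\Big\rangle.\tag{7}$$

The same inequality holds for $H-n(v)$ when $v$ is bounded.

**Lemma 1.** *For every state, every set $D$ with $|D^+|<\infty$, and every $\epsilon>0$,*

$$\langle n(D)\rangle\le\epsilon\mathcal E+C_\epsilon|D^+|,\qquad\sum_i\|1_D(x_i)\nabla_i\psi\|^2\le C(\mathcal E+|D^+|).$$

*If $W(0)>0$, the mean number of pairs with $x_i\in D$ and $|x_i-x_j|\le3r_W$ is also at most $C(\mathcal E+|D^+|)$.*

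*Proof.* Let $D'$ be the $(3r_W+1)$-neighborhood of $D$. Put $\chi=\frac12e^{-\operatorname{dist}(\cdot,D')}$ and $\bar\chi=(1-\chi^2)^{1/2}$. Then $|\nabla\chi|^2+|\nabla\bar\chi|^2\le2\chi^2$ and $\int\chi^2\le C|D^+|$.

Let $\mathcal T,\mathcal W,\mathcal N$ be the kinetic energy, interaction energy and particle number of $\psi[\chi]$. Since $\langle H\rangle_{\psi[\bar\chi]}\ge E$ and $V\ge0$, (7) gives

$$\mathcal T+\mathcal W\le\mathcal E+(\mu+1)\mathcal N.$$

The Pauli principle $0\le\gamma_\psi^{(1)}\le1$ gives, for every $K>0$,

$$\tfrac12\mathcal T-K\mathcal N\ge-\operatorname{tr}\big[\chi(-\tfrac14\Delta-K)_-\chi\big]\ge-C_K\int\chi^2 .$$

Hence $(K-\mu-1)\mathcal N+\frac12\mathcal T+\mathcal W\le\mathcal E+C_K|D^+|$. As $\chi=\frac12$ on $D'$, the first two claims follow.

For the third, divide space into cubes so small that $W(x-y)\ge W(0)/2$ when $x,y$ lie in the same cube. The number of pairs in question is at most $C\sum_{Q\subset D'}n(Q)^2$, whose mean is at most $C(\mathcal W+\mathcal N)$. ∎

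**Lemma 2.** *Fix $C_0$. Suppose $C\le\ell\le R$, $|v|\le C_0$ and $|\nabla v|\le C_0/\ell$. Let $D$ be the $\ell$-neighborhood of $\operatorname{supp}v$. Then every state satisfies*

$$\langle n(v)\rangle\le\mathcal E+\int\big[p(\mu(x)+v(x))-p(\mu(x))\big]dx+C\ell^{-2/5}(|D|+\mathcal E).\tag{8}$$

*Proof.* Cut space into cubes $Q$ of large side $b$, and put $r=b^{1/3}$. Choose a partition $\sum_Q\chi_Q^2=1$ with $\sum_Q|\nabla\chi_Q|^2\le Cr^{-2}$. We require $\chi_Q=1$ on the concentric cube of side $b-2r$, called the core, and $\chi_Q=0$ outside the concentric cube of side $b+2r$.

Filling a very large box with Dirichlet cubes separated by $r_W$ gives $E_b(\mu)\ge-(b+r_W)^dp(\mu)$. Applying (7) to the ground state of that box gives $E_{b+2r}(\mu+Cr^{-2})\le-b^dp(\mu)$. Since $p$ is locally Lipschitz,

$$E_b(\mu)=-b^dp(\mu)+O(b^{d-2/3}),\tag{9}$$

locally uniformly in $\mu$.

Now take $b\in[\ell^{3/5},2\ell^{3/5}]$, with $L/b$ an integer on the torus. Let $\mathcal Q$ be the family of cubes for which $\operatorname{supp}\chi_Q$ meets $\operatorname{supp}v$. These supports lie in $D$. Merge all the other functions into $\bar\chi=(\sum_{Q\notin\mathcal Q}\chi_Q^2)^{1/2}$, which equals $1$ outside $D$ and vanishes on $\operatorname{supp}v$. By (7),

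$$\langle H-n(v)\rangle\ge\langle H\rangle_{\psi[\bar\chi]}+\sum_{Q\in\mathcal Q}E_{b+2r}(\mu_Q^+)-Cr^{-2}\langle n(D)\rangle,$$

where $\mu_Q^+$ is the maximum of $\mu(x)+v(x)$ on $\operatorname{supp}\chi_Q$.

The state $\psi[\bar\chi]$ has no particles in the cores of the cubes of $\mathcal Q$. We may insert a Dirichlet ground state in each core, at distance $r_W$ from its boundary, and the energies add. With $\mu_Q^-=\min_Q\mu(x)$, this gives

$$E\le\langle H\rangle_{\psi[\bar\chi]}+\sum_{Q\in\mathcal Q}E_{b-2r-2r_W}(\mu_Q^-).$$

Combine the two inequalities and use (9) and Lemma 1. The errors per unit volume are of order $b^{-2/3}$, $r^{-2}$ and $b/\ell$, and each is $O(\ell^{-2/5})$. ∎

***Tilted states –*** Let $u\ne0$ be an $N$-particle function in the domain of $H$, and let $\phi$ be real and smooth, bounded together with its derivatives. Define

$$\Phi=n(\phi),\quad\psi=\frac{e^\Phi u}{\|e^\Phi u\|},\quad\omega=\frac{\|e^\Phi(H-E)u\|}{\|e^\Phi u\|},\quad G=n(|\nabla\phi|^2).$$

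When $u=\Psi$, the residual $\omega$ is zero. The operator $A=\nabla\Phi\cdot\nabla+\frac12\Delta\Phi$ is antisymmetric, and conjugating $H$ by $e^\Phi$ gives

$$\big\|(H-E-\tfrac12G+A)\psi\big\|=\omega.\tag{10}$$

Pairing with $\psi$ and taking real parts yields Agmon's identity [13], with an error:

$$\big|\mathcal E-\tfrac12\langle G\rangle\big|\le\omega.\tag{11}$$

The next lemma is the source of all our lower bounds.

**Lemma 3.** *Let $1\le\ell\le R$. Suppose that $\xi=\nabla\phi$ is supported in $D$, and that its derivatives of order $j$ are bounded by $a\ell^{-j}$ for $0\le j\le4$. Put $\Gamma=\langle G\rangle+\omega$. Then, for every smooth compactly supported $g$,*

$$\operatorname{Var}_\psi n(g)\ \ge\ \frac{c\,\langle n(\nabla\phi\cdot\nabla g)\rangle^2}{\omega^2+(a/\ell)\sqrt{\Gamma(\Gamma+|D^+|)}}.\tag{12}$$

*Proof.* For a real function $F$ of the positions, integration by parts gives

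$$2\operatorname{Re}\langle A\psi,F\psi\rangle=-\langle\nabla\Phi\cdot\nabla F\rangle.\tag{13}$$

Taking $F=n(g)-\langle n(g)\rangle$ and using Cauchy–Schwarz, we get

$$\langle n(\nabla\phi\cdot\nabla g)\rangle^2\le4\|A\psi\|^2\operatorname{Var}_\psi n(g).$$

It remains to bound $\|A\psi\|^2$.

Let $T_\tau$ be the flow of $\xi$. The unitary $e^{\tau A}$ composes $\psi$ with $T_\tau$ in every variable and multiplies by the square root of the Jacobian, so it preserves antisymmetry. Let $\mathcal E_\tau$ be the excess energy of $e^{\tau A}\psi$. A change of variables gives

$$E+\mathcal E_\tau=\tfrac12\sum_i\big\|\mathsf M_\tau(x_i)\nabla_i\psi+\mathsf m_\tau(x_i)\psi\big\|^2+\Big\langle\sum_{i<j}W(T_{-\tau}x_i-T_{-\tau}x_j)-\sum_i\mu(T_{-\tau}x_i)\Big\rangle .$$

Here $\mathsf M_\tau=(\nabla T_\tau)^{\mathsf T}\circ T_{-\tau}$ and $\mathsf m_\tau=\frac12(\nabla\ln\det\nabla T_\tau)\circ T_{-\tau}$. Outside $D$ they equal the identity and zero.

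Put $\tau_0=\ell/a$, and let $|\tau|\le\tau_0$ and $k\le2$. Rescaling space by $\ell$ and time by $\tau_0$ shows that the $k$th $\tau$-derivatives of $\mathsf M_\tau$, $\mathsf m_\tau$ and $\mu(T_{-\tau}x)$ are $O(\tau_0^{-k})$ on $D$. For a separation $z_\tau=T_{-\tau}x-T_{-\tau}x'$, Gronwall's inequality gives

$$|z_\tau|\ge|z_0|/e,\qquad|\partial_\tau^kz_\tau|\le C\tau_0^{-k}|z_0|.$$

Thus only the pairs counted in Lemma 1 contribute to the derivatives of the interaction, and each contributes $O(\tau_0^{-k})$. Lemma 1 now gives

$$|\mathcal E_\tau''|\le C\tau_0^{-2}(\mathcal E+|D^+|)\qquad(|\tau|\le\tau_0).$$

Since $E$ is the ground energy, $\mathcal E_\tau\ge0$. Taylor's formula at $\tau=\pm\tau_0\sqrt{\mathcal E/(\mathcal E+|D^+|)}$ therefore yields

$$|\mathcal E_0'|\le C(a/\ell)\sqrt{\mathcal E(\mathcal E+|D^+|)}.\tag{14}$$

If $\mathcal E=0$, then $\mathcal E_0'=0$ and (14) still holds.

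Positivity of $H-E$ also gives $\mathcal E_\tau-\mathcal E_0\ge2\operatorname{Re}\langle e^{\tau A}\psi-\psi,(H-E)\psi\rangle$ for both signs of $\tau$. Hence $\mathcal E_0'=2\operatorname{Re}\langle A\psi,(H-E)\psi\rangle$. Pair the vector in (10) with $A\psi$, and use (13) with $F=G$:

$$\|A\psi\|^2\le\omega\|A\psi\|-\tfrac12\mathcal E_0'-\tfrac14\big\langle n(\xi\cdot\nabla|\xi|^2)\big\rangle .$$

It follows that $\|A\psi\|^2\le\omega^2+|\mathcal E_0'|+(a/\ell)\langle G\rangle$. Since $\mathcal E\le\Gamma$ by (11), the bound (14) completes the proof. ∎

We also need a crude bound on overcrowding. Let $h(x)=C\exp(-\sqrt{1+|x|^2/R^2})$, periodized on the torus. Choose $C$ so that $h\ge1$ on a ball containing the supports of all test functions in use. Then $R|\nabla h|+R^2|\Delta h|\le Ch$. Summing Lemma 1 over balls of radii $jR$, with weights $e^{-j}$, gives

$$\langle n(h)\rangle\le\epsilon\mathcal E+C_\epsilon R^d,\qquad\sum_i\|h(x_i)^{1/2}\nabla_i\psi\|^2\le C(\mathcal E+R^d).\tag{15}$$

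For $u=\Psi$ and $\phi=\theta Rh/2$, (11) gives $\mathcal E\le C\theta^2\langle n(h)\rangle$. By (15), $\langle n(h)\rangle\le C_\theta R^d$. Integrating in $\theta$, we find

$$\mathbb E\,e^{\theta Rn(h)}\le e^{C_\theta R^{d+1}}\qquad\text{for every }\theta>0.\tag{16}$$

***Origin of the logarithm –*** Suppose that $\partial\Omega$ meets $\{V<\mu\}$, which is automatic on the torus. Fix a small $\epsilon_0>0$ and large constants $K$ and $\ell_*$. Put $\ell_j=\epsilon_0RK^{-j}$. Given $s\neq0$ with $\ell_*(1+|s|)\le\ell_0$, let $\nu$ be the largest integer such that $\ell_\nu\ge\ell_*(1+|s|)$.

Let $\eta_\ell$ be a fixed smooth probability density on the unit ball, rescaled to radius $\ell$. Define

$$f_j=1_{R\Omega}*\eta_{\ell_j}*\eta_{\ell_{j+1}}*\dots*\eta_{\ell_\nu},\qquad0\le j\le\nu.$$

The function $f_j$ equals $1_{R\Omega}$ at distance more than $2\ell_j$ from the boundary, and its derivatives of order $k$ are $O(\ell_j^{-k})$. Each $f_j$ is an average of translates of $f_{j+1}$.

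Let $\mathcal F$ be the set of all averages of the functions $f_\nu(\cdot-y)$ with $|y|\le2\ell_0$. Write

$$X(f)=n(f)-\mathbb En(f),\qquad\Lambda(f)=\ln\int e^{sX(f)}|u|^2 .$$

**Lemma 4.** *The constants $K,\ell_*$ and $c>0$ can be chosen so that the following holds. If $\omega\le\min(s^2,1)/R$ for every weight $\phi=sf/2$ with $f\in\mathcal F$, then*

$$\sup_{f\in\mathcal F}\Lambda(f)\ge\Lambda(f_0)+c\,\nu s^2S.\tag{17}$$

*Proof.* We show that each change of scale gains $cs^2S$. Let $j<\nu$, and put

$$\ell=\ell_{j+1},\qquad f=f_j(\cdot-y),\qquad\tilde f=f_{j+1}(\cdot-\tilde y),\qquad g=\tilde f-f,$$

where $|y|\le\sum_{i<j}\ell_i$ and $|\tilde y-y|\le\ell_j$. Tilt $u$ by $\phi_t=\frac s2(f+tg)$ for $0\le t\le1$. Each $f+tg$ belongs to $\mathcal F$. Until $K$ is fixed, the constants below do not depend on $K$ or $\ell_*$.

The field $\nabla\phi_t$ is supported in a layer $D$ with $|D^+|\le CK\ell S$. It satisfies the hypothesis of Lemma 3 with $a=C|s|/\ell\le C/\ell_*$. By (11) and Lemma 1,

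$$\Gamma\le C(s/\ell)^2(K\ell S+\Gamma)+\omega.$$

For large $\ell_*$ this gives

$$\mathcal E\le\Gamma\le CKs^2S/\ell\le CK\ell_*^{-2}\,\ell S.\tag{18}$$

Lemma 1 then bounds the gradient of the coarser function:

$$\langle n(|\nabla f|^2)\rangle_t\le\frac{CS}{K\ell}.\tag{19}$$

For the finer function, apply Lemma 2 with $v=-\ell^2|\nabla\tilde f|^2$. The integrand in (8) is nonpositive everywhere. Wherever $\mu(x)$ exceeds a fixed positive number, it is at most $cv$, by convexity of $p$. If $\epsilon_0$ is small, that region contains the layer around a piece of the translated boundary of area at least $cS$.

Across this layer, $\tilde f$ falls from $1$ to $0$ within a distance $4\ell$. Cauchy–Schwarz along normal segments shows that the integral in (8) is at most $-c\ell S$. Therefore

$$\langle n(v)\rangle_t\le2\mathcal E-c\ell S+C\ell^{3/5}S.$$

By (18), once $\ell_*$ is large in terms of $K$,

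$$\langle n(|\nabla\tilde f|^2)\rangle_t\ge cS/\ell.\tag{20}$$

For $t\ge\frac12$ we have the pointwise inequality

$$\nabla(f+tg)\cdot\nabla g\ge\tfrac14|\nabla\tilde f|^2-2|\nabla f|^2.$$

Fix $K$ large, and then fix $\ell_*$. By (19) and (20), $|\langle n(\nabla\phi_t\cdot\nabla g)\rangle_t|\ge c|s|S/\ell$. By (18) and the hypothesis on $\omega$, the denominator in (12) is at most $Cs^2S/\ell^2$. Both $s$ and $\ell$ cancel, and we obtain

$$\operatorname{Var}_t n(g)\ge cS\qquad(\tfrac12\le t\le1).$$

Taylor's formula now gives

$$\Lambda(\tilde f)=\Lambda(f)+s\langle X(g)\rangle_0+s^2\int_0^1(1-t)\operatorname{Var}_tn(g)\,dt\ \ge\ \Lambda(f)+s\langle X(g)\rangle_0+cs^2S.$$

Average this inequality over $\tilde y$, with density $\eta_{\ell_j}(\tilde y-y)$. The average of $g$ is zero, and the state at $t=0$ does not depend on $\tilde y$, so the linear term disappears. Hence some $\tilde y$ satisfies $\Lambda(\tilde f)\ge\Lambda(f)+cs^2S$. Starting from $y=0$ and iterating $\nu$ times proves (17). ∎

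On the torus with $u=\Psi$, convexity and translation invariance give $0\le\Lambda(f)\le\ln\mathbb Ee^{sX}$ for all $f\in\mathcal F$. Letting $s\to0$ in (17) proves the variance bound announced above.

A lower bound on a generating function does not by itself bound a given tail, because it might be produced by much larger deviations. We remove those with a cutoff, which is the reason for allowing a residual $\omega$.

**Lemma 5.** *Suppose that $\partial\Omega$ meets $\{V<\mu\}$. For $R\ge C$, $1\le m\le R^d/C$ and either sign, there is $z$ with $|z|\le3\epsilon_0R$ such that*

$$\mathcal P[\pm X(1_{R\Omega+z})\ge m]\ge R^{-C}e^{-CI_R(m)}.$$

*Proof.* We may assume $m\ge m_0=(dS\ln R)^{1/2}$, since $I_R(m_0)\le C$. Give $s$ the chosen sign and the modulus

$$|s|=\frac{C_1m}{S\ln(R^d/m)},$$

where $C_1\geq1$. Then $|s|m\ge1$. When $R^d/m$ is large we also have $|s|\le m/S$, and so $R/(1+|s|)\ge\frac12(R^d/m)^{1/d}$. It follows that $\nu\ge c\ln(R^d/m)$, with $c$ independent of $C_1$. Fix $C_1$ so large that the gain in (17) exceeds $6|s|m$.

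Let $\mathcal Y$ be an $R^{-d-2}$-net of the ball $|y|\le2\ell_0$, with at most $R^C$ points. Define

$$Z_*=\frac{n(h)}{R^{d+1}},\qquad Z_y=\pm\frac{X(f_\nu(\cdot-y))}{m},\qquad Z=\max\Big(Z_*,\max_{y\in\mathcal Y}Z_y\Big),$$

and put $\beta=\mathcal P[Z\ge2]$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Set

$$\Xi=\zeta(Z_*)\prod_{y\in\mathcal Y}\zeta(Z_y),\qquad u=\Xi\Psi .$$

On the support of $u$, the map $y\mapsto X(f_\nu(\cdot-y))$ has Lipschitz constant $O(R^{d+1})$. Hence, on that support,

$$sX(f)\le5|s|m\qquad\text{for all }f\in\mathcal F.\tag{21}$$

Next we bound the residual $(H-E)u=-\nabla\Xi\cdot\nabla\Psi-\frac12(\Delta\Xi)\Psi$. It vanishes outside $\{3\le Z\le4\}$. On that set, $n(h)\le4R^{d+1}$, $|\nabla_i\Xi|\le R^Ch(x_i)$ and $|\Delta\Xi|\le R^C$.

Let $\Xi_1$ be a fixed Lipschitz function of $Z$, equal to $1$ on $[3,4]$ and vanishing outside $[2,5]$. Then

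$$\langle\Xi_1\Psi,(H-E)\Xi_1\Psi\rangle=\tfrac12\mathbb E|\nabla\Xi_1|^2\le R^C\beta.$$

The gradients of $\Psi$ and $\Xi_1\Psi$ agree almost everywhere on $\{3\le Z\le4\}$. Cauchy–Schwarz and the second bound in (15), applied to $\Xi_1\Psi$, therefore give

$$\|(H-E)u\|^2\le R^C\beta.\tag{22}$$

Suppose that $\beta\le R^{-C_2}e^{-5|s|m}$, with $C_2$ large. By (16), $\mathbb EX(f)^2\le CR^{2d}$ for $f\in\mathcal F$. Thus $\|u\|^2\ge1-\beta$ and $|\int X(f)|u|^2|\le CR^d\beta^{1/2}$. Jensen's inequality gives $\Lambda(f)\ge-1$ on $\mathcal F$.

Together with (21) and (22), this shows that $\omega\le R^{-2d-1}$ for all the weights of Lemma 4. Since $|s|\ge1/m\ge R^{-d}$, that lemma applies, and

$$\sup_{\mathcal F}\Lambda>-1+6|s|m\ge5|s|m.$$

This contradicts (21). Hence $\beta>R^{-C_2}e^{-5|s|m}$.

By (16), $\mathcal P[Z_*\ge2]\le e^{-R^{d+2}}$, which is negligible because $|s|m\le R^{d+1}$. So for some $y\in\mathcal Y$, the event $\{Z_y\ge2,\ Z_*<2\}$ has probability at least $R^{-C}e^{-5|s|m}$.

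On this event the variables $\pm X(1_{R\Omega+z})$ are at most $CR^{d+1}$, and their average against $\eta_{\ell_\nu}(z-y)\,dz$ is at least $2m$. They are therefore at least $m$ on a set of $z$ of weight at least $cR^{-d-1}$. Fubini's theorem and $|s|m\le CI_R(m)$ complete the proof. ∎

By translation invariance, Lemma 5 proves Theorem 1 for $m\le R^d/C$.

***Macroscopic deviations –*** Call $f\in C_c^\infty(\mathbb R^d)$ a *bump* if $0\le f\le1$ and its only critical point in $\{f>0\}$ is a single point, its center, where $f=1$. Write $f_R=f(\cdot/R)$. Tilt $\Psi$ by $\phi=\theta Rf_R/2$, and put

$$F(\theta)=R^{-d}\langle n(f_R)\rangle_\theta,\qquad\gamma(\theta)=R^{-d}\big\langle n\big((|\nabla f|^2)_R\big)\big\rangle_\theta .$$

Then $F'=R^{1-d}\operatorname{Var}_\theta n(f_R)$. Lemma 3 applies with $\ell=R$, $a=C|\theta|$ and $\Gamma=\theta^2\gamma R^d/4$, and gives

$$F'(\theta)\ge\frac{c\,|\theta|\,\gamma(\theta)^2}{1+\theta^2\gamma(\theta)}.\tag{23}$$

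The right side increases with $\gamma$. So if $\gamma\ge\gamma_0>0$ on $[1,\theta_1]$ or on $[-\theta_1,-1]$, then $F$ changes there by at least $c(\gamma_0)\ln\theta_1$.

*End of the proof of Theorem 1.* For $m\ge R^d/C$ we have $I_R(m)\ge cR^{d+1}$, and $\mathbb EN_R\le CR^d$ by Lemma 1. It therefore suffices to prove, for all fixed $\epsilon,M>0$,

$$\mathcal P[N_R\le\epsilon R^d]\ge e^{-CR^{d+1}},\qquad\mathcal P[N_R\ge MR^d]\ge e^{-CR^{d+1}}.\tag{24}$$

For the first bound, choose a bump with $\nabla f\ne0$ on $\overline\Omega$. For $\theta\le0$ we have $0\le F(\theta)\le F(0)\le C$. By (23), there is a constant $\theta_1$ such that $\langle N_R\rangle_\theta\le\epsilon R^d/2$ for some $\theta\in[-\theta_1,-1]$. The event $\{N_R\le\epsilon R^d\}$ then has tilted probability at least $\frac12$. By Jensen's inequality, the tilted law has density at most $e^{\theta_1F(0)R^{d+1}}$ with respect to $\mathcal P$. The first bound follows.

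For the second, note that $-\mu N\le E\le-cL^d$, so the mean density is bounded below. Choose a bump centered in $\Omega$ and so wide that $F(0)\ge M+3$. For every $\epsilon'>0$,

$$f\le1_\Omega+\epsilon'1_{\operatorname{supp}f}+C_{\epsilon'}|\nabla f|^2.\tag{25}$$

Cover $\operatorname{supp}f$ by finitely many translates $\Omega_a$ of $\Omega$, including $\Omega$ itself. Suppose that $\langle n(R\Omega_a)\rangle_\theta\le(M+1)R^d$ for all $a$ and all $\theta\in[1,\theta_1]$. Then $F\le C$ on this interval, while (25) with small $\epsilon'$ gives $\gamma\ge c$. For a large constant $\theta_1$ this contradicts (23).

Hence some $Y=n(R\Omega_a)$ satisfies $\langle Y\rangle_\theta>(M+1)R^d$ for some $\theta\in[1,\theta_1]$. The normalization of the tilted law is at least $1$, so Cauchy–Schwarz and (16) give

$$R^d\le\mathbb E\big[1_{Y\ge MR^d}\,n(h)\,e^{\theta_1Rn(h)}\big]\le\mathcal P[Y\ge MR^d]^{1/2}\,e^{CR^{d+1}}.$$

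Translation invariance finishes the proof. ∎

***The upper bound –*** We now prove Theorem 2. Note that $\rho>0$, since $p$ is convex and $p(0)=0<p(\mu)$. Choose $\bar\kappa>\kappa$ such that $B_1=\sqrt{\rho\bar\kappa}\,|\partial\Omega|<B$, and put $c_s=\sqrt{\rho/\bar\kappa}$.

Let $w_1$ be a smooth function that is positive in $\Omega$ and negative outside $\overline\Omega$. Take it equal to the signed distance near $\partial\Omega$ and to $-1$ far away, and put $w=Rw_1(\cdot/R)$. Let $K_1$ be a large constant, let $R^{4/5}\le|s|\le R/(2K_1)$, and put $\ell=K_1|s|$.

We deform an approximation of $1_{R\Omega}$ to zero through functions $g_t$, $\ell\le t\le2R$. Take for $g_\ell$ a fixed smooth function of $w/\ell$ that equals $1_{R\Omega}$ where $|w|\ge\ell$ and satisfies $sg_\ell\ge s1_{R\Omega}$. Set $g_{2R}=0$ and

$$g_t=\frac1\pi\Big(\arctan\frac{w}{c_st}+\arctan\frac{R}{c_st}\Big)\qquad(2\ell\le t\le R).$$

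Interpolate linearly on $[\ell,2\ell]$ and on $[R,2R]$. All these functions are supported in a ball of radius $CR$. The derivatives $\partial_tg_t$ and $\nabla g_t$ are $O(1/(t+|w|))$, and their gradients are $O(t^{-2})$.

Tilt $\Psi$ by $\phi_t=sg_t/2$, and define

$$v_t=-\partial_t\phi_t+\tfrac12|\nabla\phi_t|^2.$$

Then $|v_t|\le C/K_1$ and $|\nabla v_t|\le C/t$. By (11) and Lemma 1, $\mathcal E=\frac12\langle G\rangle\le CR^d$. Lemma 2 at scale $\min(t,R)$ gives

$$-\frac12\frac{d}{dt}\ln\mathbb Ee^{sn(g_t)}=\langle n(v_t)\rangle-\mathcal E\le\int\big[p(\mu+v_t)-p(\mu)\big]dx+Ct^{-2/5}R^d.$$

For large $K_1$, (3) bounds the integrand by $\rho v_t+\frac12\bar\kappa v_t^2$. Moreover,

$$v_t^2\le(\partial_t\phi_t)^2+C|s|^3(t+|w|)^{-3}.$$

The last term, integrated over the support and over $t$, is $O(|s|^3S/\ell)=O(s^2S)$. The error from Lemma 2 integrates to $O(R^{d+3/5})$, which is also $O(s^2S)$. Hence

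$$\ln\mathbb Ee^{sn(g_\ell)}\le s\rho\int g_\ell+\frac{s^2}4\int_\ell^{2R}\!\!\int\big[\rho|\nabla g_t|^2+\bar\kappa(\partial_tg_t)^2\big]dx\,dt+Cs^2S.$$

The two interpolation intervals contribute $O(S)$ to the double integral, and so does the region at distance of order $R$ from the boundary. Near the boundary, for $2\ell\le t\le R$, the bracket equals

$$\frac{\rho}{\pi^2(c_s^2t^2+w^2)}+O\Big(\frac1{R(t+|w|)}\Big).$$

The level sets of $w$ there have area $|\partial\Omega|S\,(1+O(|w|/R))$. The double integral is therefore $(B_1/\pi)S\ln(R/\ell)+O(S)$. Since $\int|g_\ell-1_{R\Omega}|\le C\ell S$, we obtain

$$\ln\mathbb Ee^{s(N_R-\rho|\Omega|R^d)}\le s^2S\Big(\frac{B_1}{4\pi}\ln\frac R{|s|}+C\Big).\tag{26}$$

Jensen's inequality at $s=\pm R^{4/5}$ gives the stated estimate of $\mathbb EN_R$. Its error is $o(m)$ for $m\ge R^{d-1/6}$. Finally, apply Chebyshev's inequality with

$$s=\pm\frac{2\pi m}{B_1S\ln(R^d/m)},$$

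which lies in the allowed range. As $R$ and $R^d/m$ tend to infinity, $\ln(R/|s|)\sim\ln(R^d/m)$. The resulting exponent is $-(\pi/B_1-o(1))I_R(m)$, and this proves (5). ∎

***Order statistics in the trap –*** It remains to prove Theorem 3. Since $E\le0$ and $W\ge0$, the Lieb–Thirring inequality [18] gives

$$\mathbb E\,n(1+\tfrac12V_R)\le\operatorname{tr}\big(-\tfrac12\Delta+\tfrac12V_R-\mu-1\big)_-\le CR^d.\tag{27}$$

The pressure is differentiable outside a countable set, and hence at $\mu-V(y)$ for almost every $y$. Apply Lemma 2 with $v=\pm\epsilon f_R$, where $f\in C_c^\infty$. By dominated convergence, every state satisfies

$$\Big|R^{-d}\langle n(f_R)\rangle-\int f\rho_V\Big|\le\frac{2\mathcal ER^{-d}+CR^{-2/5}}{\epsilon}+o(1),\tag{28}$$

where $o(1)$ depends only on $f$ and $\epsilon$ and vanishes as $\epsilon\to0$. Take $\psi=\Psi$ and use the tightness provided by (27). The rescaled mean density then converges weakly to $\rho_V$, and $N/R^d\to\int\rho_V>0$. In particular, $R^{d+1}\asymp N^{1+1/d}$.

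*Upper bound in (a).* As in [1], we use $\{\lambda_{(k)}\le x\}=\{N_x\ge k\}$. Since $c>c^\star(x)$, there are $\delta>0$ and a smooth function $0\le f\le1$, compactly supported in $\{y_1>x\}$, such that for large $R$ this event implies

$$n(f_R)\le R^d\Big(\int f\rho_V-\delta\Big).$$

In the state tilted by $\theta Rf_R/2$, (11) and (27) give $\mathcal E\le C\theta^2R^d$. By (28), there is $\theta_0>0$ such that $R^{-d}\langle n(f_R)\rangle_\theta\ge\int f\rho_V-\delta/2$ for $|\theta|\le\theta_0$ and large $R$. Integrating over $[-\theta_0,0]$ gives

$$\ln\mathbb Ee^{-\theta_0Rn(f_R)}\le-\theta_0R^{d+1}\Big(\int f\rho_V-\delta/2\Big).$$

Chebyshev's inequality bounds the probability by $e^{-\theta_0\delta R^{d+1}/2}$.

*Lower bound in (a).* Fix $\epsilon>0$ with $1-6\epsilon>c$. Choose a bump centered in $\{y_1<x\}$ and so wide that $R^dF(0)\ge(1-\epsilon)N$. As in (25),

$$f\le1_{y_1<x}+\epsilon+C_\epsilon|\nabla f|^2.$$

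The function $F$ is increasing and bounded by $N/R^d$. By (23), there is a constant $\theta_1$ such that $C_\epsilon\gamma(\theta)R^d\le\epsilon N$ for some $\theta\in[1,\theta_1]$. For this $\theta$ we have $\langle N_x\rangle_\theta\ge(1-3\epsilon)N$. Markov's inequality shows that $N_x\ge(1-6\epsilon)N\ge k$ with tilted probability at least $\frac12$. The tilted law has density at most $e^{\theta_1RN}$, and the lower bound follows. The case $c<c^\star(x)$ is obtained by reflecting the first coordinate.

*Part (b).* Take $x_0\in U$ such that the hyperplane $y_1=x_0$ meets $\{V<\mu\}$. Choose a smooth bounded $\Omega\subset\{y_1<x_0\}$ that coincides with this half-space in a neighborhood of $\{V\le\mu\}$. Apply Lemma 5 with $m=2\delta N$ and small $\epsilon_0$, and put $x=x_0+z_1/R\in U$. Then $N_x\ge n(R\Omega+z)$. Weak convergence of the mean density gives $\mathbb En(R\Omega+z)=c^\star(x)N+o(N)$, uniformly in $z$. This proves (b). ∎

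***Conclusions –*** For the repulsive Fermi gases (2), number fluctuations at zero temperature have large deviation speed $R^{d+1}$. In the homogeneous gas at almost every $\mu>0$, their cost near the minimum is of order $\delta^2/\ln(1/|\delta|)$. The singularity found in [1,2] thus needs neither a determinantal structure nor a Coulomb gas. It arises because each length scale between $m/R^{d-1}$ and $R$ contributes a comparable amount to the cumulant generating function. The energy cost of deforming the gas bounds this amount from below, and the compressibility bounds the total from above.

Several questions remain open. We have not shown that $\underline J=\overline J$, nor found the exact coefficient in (6). The upper bound does not cover $m<R^{d-1/6}$, and the lower bound stops short of a completely empty region. In a trap, the logarithm is established only as a lower bound on the probability, for some barrier in each interval that cuts the cloud.
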